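\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\TT{\mathbb T}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

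\begin{document}
\title[Loss of derivatives in pointwise control]{Loss of derivatives in the pointwise control of the linearized Gear--Grimshaw system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linearized Gear--Grimshaw system on the circle, with four positive coefficients and a single $L^2$ control acting at one point in one equation. We ask how many derivatives a state must have in order to be reachable. The uncontrollable subspace is always finite-dimensional. On its orthogonal complement, and for rational coefficients, the answer is $0$, $1$ or $3$, and each value occurs. For algebraic coefficients and an invertible dispersion matrix we find all cases where derivatives are lost: apart from one explicit family, they are given by a Pell type equation. For a singular dispersion matrix, controllability in $L^2$ always fails. Among real coefficients, each loss $s>0$ occurs on a set of Hausdorff dimension $3+2/(3+s)$. We also discuss the effect of additional actuators. The proofs combine an Ingham type inequality with Siegel's theorem on integral points and Schmidt's subspace theorem.
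\end{abstract}
\maketitle

\section{Introduction}\label{s1}

Two long internal waves in a stratified fluid interact strongly when their speeds are close. Gear and Grimshaw \cite{GG} described this interaction by two Korteweg--de Vries (KdV) equations, coupled already through their dispersive terms. On a periodic domain the linearized model has two sequences of frequencies, and a single scalar control has to distinguish the members of one from those of the other. We show that its ability to do so depends on the arithmetic of the coefficients, including that of the first order term.

\subsection{Setting of the problem}
Let $a,c,d,r$ be positive numbers, and let $x_1,\ldots,x_J$ be points of $\TT=\RR/2\pi\ZZ$. We study the system
\begin{equation}\label{sys}
\begin{cases}
u_t+u_{xxx}+av_{xxx}=\sum_{j=1}^Jf_j(t)\delta_{x_j}&\text{in }(0,T)\times\TT,\\
cv_t+rv_x+v_{xxx}+du_{xxx}=0&\text{in }(0,T)\times\TT.
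\end{cases}
\end{equation}
\emph{Unless stated otherwise there is only one actuator: $J=1$.} We write $H^s:=H^s(\TT)\times H^s(\TT)$, and we endow $H:=H^0$ with the norm
\begin{equation*}
\norm{(u,v)}^2:=\int_{\TT}\abs{u}^2+\frac{ac}{d}\abs{v}^2\,dx,
\end{equation*}
which is conserved by the uncontrolled system. Set $T_0:=0$ if $ad\ne1$, and $T_0:=2\pi(c+1)/r$ if $ad=1$.

Let $N\subset H$ be the space of initial data whose uncontrolled solution satisfies $u(\cdot,x_j)=0$ on $\RR$ for all $j$. The controls have no effect on the component of the state in $N$. This space always contains the constant $(0,1)$, which reflects the conservation of $\int_{\TT}v\,dx$.

\begin{definition}
Let $s\ge0$. The system \eqref{sys} is \emph{$H^s$-controllable} if, for each $T>T_0$, every state in $H^s\cap N^\perp$ can be driven to every other one in time $T$ by controls $f_j\in L^2(0,T)$. The \emph{loss of derivatives} $\ell\in[0,\infty]$ is the infimum of all such $s$.
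\end{definition}

\noindent\textbf{Loss of derivatives problem:} Which values can $\ell$ take, and how can they be read off from the coefficients $a,c,d,r$?

\subsection{State of the art}
The closest work is that of Capistrano--Filho, Komornik and Pazoto \cite{CKP}. Assuming that neither of the two sequences of frequencies has a repeated term, they proved exact controllability in $H$ for $T>T_0$ with one pointwise control in each equation. For the observation of one component they obtained, for almost all coefficients, a uniqueness theorem and an inequality involving divided differences. We take from them the spectral description and the use of the Ingham type theorem of \cite{BKL}. Their Theorem 6.4 also states that one control suffices without any loss. We will see that this is true for almost all coefficients, but not under the hypothesis given there; see Remark \ref{rCKP}.

Boundary and distributed controls for coupled KdV systems are treated, for instance, in \cite{MOP} and \cite{CG}. For scalar dispersive equations, observation at points and along segments is studied in \cite{JK,Li,WW}. Arithmetic conditions on the ratio of two dispersion coefficients appear in the well-posedness theory of Oh \cite{Oh}.

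Small divisors are also familiar in the control of strings \cite{AS,DZ}. There they have the form $\dist(n\theta,\ZZ)$, and quadratic irrationals are among the most favorable values of $\theta$. (The perturbed divisors $\dist(n\theta+\kappa/n,\ZZ)$, which are closer to ours, occur in a decay problem in \cite{Zhou}.) For \eqref{sys} the situation is reversed: with algebraic coefficients, the quadratic irrationals are the only irrational values that can cause a loss.

\subsection{Main results}
The answer is simplest for rational coefficients.

\begin{theorem}\label{tA}
If $a,c,d,r$ are rational, then $\ell\in\set{0,1,3}$ and the system is $H^\ell$-controllable. Each of the three values occurs.
\end{theorem}

This will follow from the next two theorems. To state them we set
\begin{equation}\label{par}
\Delta:=\sqrt{(c-1)^2+4acd},\quad
\sigma:=\frac{c+1}{\Delta},\quad
\tau:=\frac{c-1}{\Delta},\quad
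R:=\frac{r}{\Delta},\quad
\theta:=\sqrt[3]{\frac{\sigma-1}{\sigma+1}}.
\end{equation}
Then $\tau,\theta\in(-1,1)$, and $\theta$ has the sign of $1-ad$. Its cube is the ratio of the eigenvalues of the dispersion matrix. If $ad\ne1$, we also set
\begin{equation}\label{kappa}
\kappa:=\frac{R(1-\theta^3)\bigl((1-\tau)\theta-(1+\tau)\bigr)}{6\theta^2}.
\end{equation}

\begin{theorem}\label{tB}
Assume that $ad\ne1$.
\begin{enumerate}[\upshape (i)]
\item Let $\theta$ be rational. Then $\ell=0$ if $\kappa\ne0$, and $\ell=1$ if $\kappa=0$.
\item Let $\theta$ be a quadratic irrational with conjugate $\theta'$. If the equation
\begin{equation}\label{pell}
(k-\theta n)(k-\theta'n)=(\theta-\theta')\kappa
\end{equation}
has no solution in $\ZZ^2\setminus\set{(0,0)}$, then $\ell=0$. Otherwise $\ell$ is a positive odd integer. This integer is $1$ or $3$ if $ad<1$, and it is $1$ if $ad>1$ and $a,c,d$ are rational.
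\item Let $\theta$ be algebraic of degree at least three, and let $\kappa$ be algebraic. Then $\ell=0$.
\end{enumerate}
In all these cases the system is $H^\ell$-controllable.
\end{theorem}

The three cases cover all algebraic quadruples with $ad\ne1$.

\begin{theorem}\label{tC}
If $ad=1$, then the system is not $H^0$-controllable, whatever the number $J$ and the points $x_1,\ldots,x_J$. If moreover $J=1$ and $c,r$ are rational, then $\ell=1$ and the system is $H^1$-controllable.
\end{theorem}

For arbitrary real coefficients every loss is possible.

\begin{theorem}\label{tD}\mbox{}
\begin{enumerate}[\upshape (i)]
\item The space $N$ is finite-dimensional for every $(a,c,d,r)\in(0,\infty)^4$. It is spanned by $(0,1)$ outside a countable union of hypersurfaces.
\item For each $0<s<\infty$, the set of quadruples with $\ell=s$ has Hausdorff dimension $3+\frac{2}{3+s}$. The set of quadruples for which $H^0$-controllability fails has dimension $11/3$.
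\item The set of quadruples with $\ell=\infty$ contains a dense $G_\delta$ subset of $(0,\infty)^4$.
\end{enumerate}
\end{theorem}

Finally, additional actuators placed at random do not restore $H^0$-controllability, while a well placed one does, provided that $ad\ne1$ and $\kappa\ne0$.

\begin{theorem}\label{tE}
Assume that $ad\ne1$.
\begin{enumerate}[\upshape (i)]
\item If $H^0$-controllability fails with one actuator, then for each $J$ it fails for almost all $(x_1,\ldots,x_J)\in\TT^J$.
\item Let $\kappa\ne0$, $J=2$ and $x_1\in\TT$. The set of points $x_2$ for which the system is $H^0$-controllable has Hausdorff dimension one in every arc of $\TT$.
\end{enumerate}
\end{theorem}

\begin{remarks}\label{rem}\mbox{}
\begin{enumerate}[\upshape (i)]
\item If $c=1$ and $ad=4/5$, then $\ell=1$ when
\begin{equation*}
r=\tfrac65\,(k^2-3kn+n^2)\qtq{for some}k,n\in\ZZ,
\end{equation*}
and $\ell=0$ for all other $r>0$. This resembles Rosier's critical lengths \cite{Ros}, but the form is indefinite, so that each critical value affects infinitely many modes.
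\item If $c=1/15$ and $ad=343/375$, then $\ell=3$ when
\begin{equation*}
r=\tfrac4{25}\,(6kn-k^2-n^2)\qtq{for some}k,n\in\ZZ,
\end{equation*}
and $\ell=0$ for all other $r>0$.
\item In Theorem \ref{tB} (ii) the odd integer $\ell$ is always given by the formula \eqref{loss} below. We do not know whether it can exceed $3$ when $ad>1$ and $a,c,d$ are not all rational. Nor do we determine $\ell$ when $ad=1$ and $c$ or $r$ is irrational.
\end{enumerate}
\end{remarks}

Section \ref{s2} collects the known theorems that we use. In Section \ref{s3} we reduce the problem to a gap condition. Theorems \ref{tA}--\ref{tC} are proved in Section \ref{s4}, Theorem \ref{tD} in Section \ref{s5}, and Theorem \ref{tE} in Section \ref{s6}.

\section{A review of Ingham type and Diophantine theorems}\label{s2}

We write $A\ll B$ if $A\le CB$ with a constant $C$, and $A\asymp B$ if $A\ll B\ll A$. We set $\jp{k}:=1+\abs{k}$. The \emph{upper density} of a set of real numbers is $D^+:=\lim_{L\to\infty}n^+(L)/L$, where $n^+(L)$ is the maximal number of its elements in an interval of length $L$.

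The first theorem is due to Baiocchi, Komornik and Loreti \cite{BKL}; see also \cite[Chapter 9]{KL}.

\begin{theorem}\label{tIng}
Let $(\lambda_i)_{i\in\ZZ}$ be strictly increasing, with $\lambda_{i+2}-\lambda_i\ge2\gamma>0$ for all $i$. Call two consecutive terms a \emph{close pair} if their distance is less than $\gamma$, and call the terms belonging to no close pair \emph{single}. If $T>2\pi D^+$, then all finite sums satisfy
\begin{equation*}
\int_0^T\Bigl|\sum_\lambda b_\lambda e^{i\lambda t}\Bigr|^2dt
\asymp\sum_{\lambda\text{ single}}\abs{b_\lambda}^2
+\sum_{\set{\lambda,\mu}\text{ close}}\Bigl(\abs{b_\lambda+b_\mu}^2+\abs{\lambda-\mu}^2\bigl(\abs{b_\lambda}^2+\abs{b_\mu}^2\bigr)\Bigr).
\end{equation*}
\end{theorem}

Next we recall the theorems of Siegel \cite{Sie} and Schmidt \cite{Sch}.

\begin{theorem}\label{tDio}\mbox{}
\begin{enumerate}[\upshape (i)]
\item An absolutely irreducible affine curve over $\QQ$ of positive geometric genus has only finitely many integer points.
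\item Let $L_1,\ldots,L_m$ be linearly independent linear forms in $m$ variables with algebraic coefficients, and let $\varepsilon>0$. The non-zero solutions $\mathbf x\in\ZZ^m$ of
$\abs{L_1(\mathbf x)\cdots L_m(\mathbf x)}<\abs{\mathbf x}^{-\varepsilon}$
lie in finitely many proper subspaces of $\QQ^m$.
\end{enumerate}
\end{theorem}

We need two classical consequences of the work of Weyl \cite{Weyl}.

\begin{theorem}\label{tWeyl}\mbox{}
\begin{enumerate}[\upshape (i)]
\item If $P_1,\ldots,P_m$ are real polynomials vanishing at $0$, then
$\max_j\dist(P_j(k),\ZZ)\to0$ along some sequence of integers $k\to\infty$.
\item If $m_1,m_2,\ldots$ are distinct integers, then $(m_i\xi)_{i\ge1}$ is dense in $\TT^J$ for almost every $\xi\in\TT^J$.
\end{enumerate}
\end{theorem}

Finally, let $\mathcal H^t$ denote the $t$-dimensional Hausdorff measure. Part (i) below is the local form of the mass transference principle of Beresnevich and Velani \cite{BV}, and part (ii) follows from \cite[Theorem 7.7]{Mat}.

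\begin{theorem}\label{tMTP}
Let $0<t<1$.
\begin{enumerate}[\upshape (i)]
\item Let $I$ be a non-degenerate interval, $y_i\in\RR$ and $0<\rho_i\to0$. If every $y\in I$ satisfies $\abs{y-y_i}\le\rho_i^t$ for infinitely many $i$, then the set of $y\in I$ satisfying $\abs{y-y_i}\le\rho_i$ for infinitely many $i$ has infinite $\mathcal H^t$-measure.
\item If the sections of $E\subset\RR\times\RR^3$ over all points of a cube of $\RR^3$ have infinite $\mathcal H^t$-measure, then $E$ has Hausdorff dimension at least $3+t$.
\end{enumerate}
\end{theorem}

\section{Pointwise observability and controllability}\label{s3}

We begin with the spectral description of \cite[Section 3]{CKP}. In the variables $(u,\sqrt{ac/d}\,v)$, the $k$th Fourier coefficient of an uncontrolled solution satisfies $\hat Y_k'=iM_k\hat Y_k$, where $M_0=0$ and
\begin{equation*}
M_k=k^3\begin{pmatrix}1&\sqrt{ad/c}\\ \sqrt{ad/c}&(1-rk^{-2})/c\end{pmatrix},\quad k\ne0.
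\end{equation*}
The eigenvalues of $M_k$ are the odd functions of $k$ given by
\begin{equation}\label{omega}
\omega_k^\pm=\frac{\Delta}{2c}\Bigl(\sigma k^3-Rk\pm k\sqrt{D(k)}\Bigr),
\qquad D(x):=x^4+2\tau Rx^2+R^2.
\end{equation}
Hence the uncontrolled system defines a unitary group $S(t)$ in $H$, and there is an orthonormal basis $\Phi_k^\pm=e^{ikx}Z_k^\pm$ with $S(t)\Phi_k^\pm=e^{i\omega_k^\pm t}\Phi_k^\pm$. The matrices $k^{-3}M_k$ are bounded and have a fixed non-zero off-diagonal entry. Therefore, with a suitable choice of $Z_0^\pm$, the first components $z_k^\pm$ of the vectors $Z_k^\pm$ satisfy $\abs{z_k^\pm}\asymp1$.

Set $p:=(1-\tau)/2$ and $q:=(1+\tau)/2$; both are positive. Since
\begin{equation*}
\sqrt{1+2\tau z+z^2}=1+\tau z+2pqz^2-2pq\tau z^3+O(z^4),
\end{equation*}
we have
\begin{equation}\label{asym}
\begin{split}
\frac c\Delta\,\omega_k^+&=\frac{\sigma+1}2k^3-pRk+\frac{pqR^2}{k}-\frac{pq\tau R^3}{k^3}+O(\abs{k}^{-5}),\\
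\frac c\Delta\,\omega_n^-&=\frac{\sigma-1}2n^3-qRn-\frac{pqR^2}{n}+\frac{pq\tau R^3}{n^3}+O(\abs{n}^{-5}).
\end{split}
\end{equation}
If $ad=1$, then $\Delta=c+1$, $\sigma=1$ and $q=c/(c+1)$. Thus, as $\abs{k}\to\infty$, the difference $\omega_{k+1}^+-\omega_k^+$ tends to $\infty$, while $\omega_{k+1}^--\omega_k^-$ tends to $\infty$, $-\infty$ or $-r/(c+1)$ according as $ad<1$, $ad>1$ or $ad=1$. It follows that each of the two sequences has only finitely many repetitions and a uniformly separated set of values. The union $\Omega$ of these two sets satisfies $2\pi D^+=T_0$.

The interaction of the two sequences is described by the set
\begin{equation*}
\Gamma:=\set{(k,n)\in\ZZ^2\ :\ \abs{\omega_k^+-\omega_n^-}\le1}.
\end{equation*}
Along any infinite family of couples on which $\omega_k^+-\omega_n^-$ is bounded, \eqref{asym} gives
\begin{equation}\label{dir}
\abs{k}\to\infty,\quad\abs{n}\to\infty\qtq{and}k/n\to\theta.
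\end{equation}

Exact coincidences are rare because the dispersion relation defines an elliptic curve.

\begin{lemma}\label{lSie}
For all positive $a,c,d,r$, the equation $\omega_k^+=\omega_n^-$ has only finitely many solutions $(k,n)\in\ZZ^2$.
\end{lemma}

\begin{proof}
Introduce the polynomials
\begin{equation*}
P:=\sigma(y^3-x^3)-R(y-x),\quad G:=P^2+x^2D(x)-y^2D(y),\quad F:=G^2-4x^2P^2D(x).
\end{equation*}
Since $\abs{\tau}<1$ and $R>0$, the quartic $D$ has four distinct roots. Hence the curve $w^2=D(x)$ has genus one. Moreover $D(x)$ is not a square in $\CC(x,y)$, so that $F\ne0$.

By \eqref{omega} our equation reads $k\sqrt{D(k)}+n\sqrt{D(n)}=P(k,n)$. It implies that $2k\sqrt{D(k)}\,P(k,n)=G(k,n)$, and therefore $F(k,n)=0$.

If there are infinitely many solutions, then infinitely many of them lie on one irreducible component $\mathcal C$ of the complex curve $F=0$. This component is defined over $\QQ$: by B\'ezout's theorem, its equation is determined up to a factor by its degree and by the rational linear conditions of vanishing at these points. By \eqref{dir} and $\abs{\theta}<1$, the function $x$ is not constant on $\mathcal C$, and $P$ does not vanish identically on $\mathcal C$. Hence
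\begin{equation*}
(x,y)\mapsto\Bigl(x,\frac{G}{2xP}\Bigr)
\end{equation*}
is a non-constant rational map from $\mathcal C$ to the curve $w^2=D(x)$. Thus $\mathcal C$ has positive genus, contradicting Theorem \ref{tDio} (i).
\end{proof}

Now let $J\ge1$ be arbitrary. For a finite linear combination $\Phi$ of the $\Phi_k^\pm$, let $\varphi$ be the first component of $S(t)\Phi$, and set
\begin{equation*}
\mathcal O_T\Phi:=(\varphi(\cdot,x_j))_{j=1}^J\in L^2(0,T)^J.
\end{equation*}
The proof below shows that $\mathcal O_T$ extends to a bounded operator on $H$. The solution of \eqref{sys} with initial state $Y_0$ is defined by transposition, that is, by $Y(t)=S(t)(Y_0+\mathcal O_t^*f)$. Put
\begin{equation*}
\rho(k,n):=\abs{\omega_k^+-\omega_n^-}+\max_{1\le j\le J}\bigl|e^{i(k-n)(x_j-x_1)}-1\bigr|.
\end{equation*}
The last term vanishes if $J=1$.

\begin{proposition}\label{pCrit}
The space $N$ is finite-dimensional. The system \eqref{sys} is $H^s$-controllable if and only if there exists $\varepsilon>0$ such that
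\begin{equation}\label{crit}
\rho(k,n)\ge\varepsilon\jp{k}^{-s}\quad\text{for all but finitely many }(k,n)\in\ZZ^2.
\end{equation}
If there is no such $\varepsilon$, then controllability in $H^s\cap N^\perp$ fails for every $T>0$.
\end{proposition}

\begin{proof}
Fix $T>T_0$. Choose $\gamma\in(0,1)$ such that distinct values of the same sequence $(\omega_k^+)$ or $(\omega_k^-)$ differ by at least $2\gamma$. Among any three elements of $\Omega$, two come from the same sequence, so Theorem \ref{tIng} applies to $\Omega$.

By Lemma \ref{lSie} there is a finite set $\Omega_0\subset\Omega$ which contains all multiple frequencies and splits no close pair. Let $V$ be the finite-dimensional space spanned by the $\Phi_k^\pm$ with frequencies in $\Omega_0$. Let $N_0$ consist of those elements of $V$ for which all functions $\varphi(\cdot,x_j)$ vanish identically, and let $\Pi$ be the orthogonal projection of $H$ onto $V\cap N_0^\perp$. The close pairs outside $\Omega_0$ have the form $\set{\omega_k^+,\omega_n^-}$, where $(k,n)$ runs over a subset $\Gamma_1$ of $\Gamma$.

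Let $\Phi=\sum c_k^\pm\Phi_k^\pm$ be a finite sum, and set $b_k^\pm:=c_k^\pm z_k^\pm e^{ikx_1}$, so that $\abs{b_k^\pm}\asymp\abs{c_k^\pm}$. We apply Theorem \ref{tIng} to each $\varphi(\cdot,x_j)$ and add the results. The frequencies in $\Omega_0$ contribute a non-negative Hermitian form on $V$ with kernel $N_0$. For $(k,n)\in\Gamma_1$, the sum of the two coefficients in $\varphi(\cdot,x_j)$ has modulus
\begin{equation*}
\bigl|b_k^++b_n^-+(e^{i(k-n)(x_j-x_1)}-1)b_k^+\bigr|.
\end{equation*}
Comparing with $j=1$ and using $\abs{b_n^-}\le\abs{b_k^+}+\abs{b_k^++b_n^-}$, we obtain
\begin{equation}\label{obs}
\norm{\mathcal O_T\Phi}^2\asymp\norm{\Pi\Phi}^2+\sum_{\substack{\omega_k^\pm\notin\Omega_0\\ \text{single}}}\abs{b_k^\pm}^2
+\sum_{(k,n)\in\Gamma_1}\Bigl(\abs{b_k^++b_n^-}^2+\rho(k,n)^2\bigl(\abs{b_k^+}^2+\abs{b_n^-}^2\bigr)\Bigr).
\end{equation}
Since $0<\rho\le3$ on $\Gamma_1$, the operator $\mathcal O_T$ is bounded, \eqref{obs} extends to all $\Phi\in H$, and $N=\ker\mathcal O_T=N_0$.

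The group $S(t)$ preserves $H^s\cap N^\perp$. Controllability in this space in time $T$ therefore means that $H^s\cap N^\perp\subset\Ran\mathcal O_T^*$. For bounded operators between Hilbert spaces, $\Ran A\subset\Ran B$ is equivalent to $\norm{A^*\Phi}\ll\norm{B^*\Phi}$ by a lemma of Douglas \cite{Dou}. Taking for $A$ the inclusion of $H^s\cap N^\perp$ into $H$, we arrive at the condition
\begin{equation*}
\norm{\Pi\Phi}^2+\sum_{\omega_k^\pm\notin\Omega_0}\jp{k}^{-2s}\abs{b_k^\pm}^2\ll\norm{\mathcal O_T\Phi}^2.
\end{equation*}
By \eqref{obs} it holds if and only if
\begin{equation*}
\jp{k}^{-2s}\abs{b}^2+\jp{n}^{-2s}\abs{b'}^2\ll\abs{b+b'}^2+\rho(k,n)^2\bigl(\abs{b}^2+\abs{b'}^2\bigr)
\end{equation*}
uniformly in $(k,n)\in\Gamma_1$ and $b,b'\in\CC$. The choice $b'=-b$ shows that this forces $\rho(k,n)\gg\jp{k}^{-s}$ on $\Gamma_1$. The converse holds because $\jp{k}\ll\jp{n}$ on $\Gamma_1$ by \eqref{dir}. Since $\rho>0$ on $\Gamma_1$, and $\rho\ge\gamma$ for all but finitely many couples outside $\Gamma_1$, we have obtained \eqref{crit}.

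This condition does not depend on $T>T_0$, and $\Ran\mathcal O_T^*$ increases with $T$. The last assertion follows.
\end{proof}

\section{Loss of derivatives}\label{s4}

Until the proof of Theorem \ref{tC} we assume that $ad\ne1$, i.e., $\theta\ne0$. Set
\begin{equation*}
h:=1-\theta^3=\frac2{\sigma+1}\qtq{and}m:=p-\frac q\theta,\qtq{so that}\kappa=\frac{hmR}{3\theta}.
\end{equation*}
We describe a couple $(k,n)$ with $n\ne0$ by the variables
\begin{equation*}
y:=\frac{k}{\theta n}-1\qtq{and}z:=\frac{R}{(\theta n)^2}.
\end{equation*}
Then $R/k^2=z/(1+y)^2$ and $R/n^2=\theta^2z$. By \eqref{omega} and \eqref{asym}, for small $y$ and $z$ we have
\begin{equation}\label{gap}
\omega_k^+-\omega_n^-=\frac{\Delta(\theta n)^3}{ch}\,\Psi(y,z),
\end{equation}
where $\Psi$ is analytic near the origin and
\begin{multline}\label{Psi}
\Psi(y,z)=(1+y)^3-1-h(m+py)z+hpq\Bigl(\theta+\frac1{1+y}\Bigr)z^2\\
-hpq\tau\Bigl(\theta^3+\frac1{(1+y)^3}\Bigr)z^3+O(z^4).
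\end{multline}

\begin{lemma}\label{lKey}
For $(k,n)\in\Gamma$ with $n\ne0$ we have
\begin{equation}\label{key}
n(k-\theta n)=\kappa+O(\abs{n}^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\Gamma$ is infinite. Then $y\to0$ along $\Gamma$ by \eqref{dir}, and \eqref{gap}, \eqref{Psi} give
\begin{equation*}
3y-hmz=O(y^2+z^2+\abs{n}^{-3}).
\end{equation*}
This yields first $y=O(n^{-2})$, and then $3y-hmz=O(\abs{n}^{-3})$. It remains to multiply by $\theta n^2/3$.
\end{proof}

Note that \eqref{key} only gives $\abs{\theta-k/n}\asymp n^{-2}$ when $\kappa\ne0$, so that Roth's theorem does not apply. We use instead the convergence rate in \eqref{key}. The device of applying the subspace theorem to polynomials in $(k,n)$ is borrowed from Corvaja and Zannier \cite{CZ}.

\begin{proof}[Proof of Theorem \ref{tB} (iii)]
By Proposition \ref{pCrit} it suffices to show that $\Gamma$ is finite. Consider the independent linear forms
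\begin{equation*}
X_1,\quad X_2,\quad X_3-\theta X_2-\kappa X_1,\quad X_4-2\theta X_3+\theta^2X_2,
\end{equation*}
which have algebraic coefficients. If $(k,n)\in\Gamma$ and $n\ne0$, then by \eqref{key} their product at $\mathbf x=(1,n^2,kn,k^2)$ has modulus
\begin{equation*}
n^2(k-\theta n)^2\abs{n(k-\theta n)-\kappa}\ll\abs{n}^{-1}\ll\abs{\mathbf x}^{-1/2}.
\end{equation*}
If $\Gamma$ is infinite, then by Theorem \ref{tDio} (ii) infinitely many of its elements satisfy one non-trivial relation
\begin{equation*}
\alpha_1+\alpha_2n^2+\alpha_3kn+\alpha_4k^2=0,\quad\alpha_i\in\QQ.
\end{equation*}
Dividing by $n^2$ and passing to the limit we get $\alpha_2+\alpha_3\theta+\alpha_4\theta^2=0$. Since $\theta$ has degree at least three, $\alpha_2=\alpha_3=\alpha_4=0$. Then $\alpha_1=0$ as well, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tB} (i)]
The numbers $k-\theta n$ form a discrete set. Hence \eqref{key} implies that $k=\theta n$ for all but finitely many elements of $\Gamma$, and that $\Gamma$ is finite if $\kappa\ne0$.

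If $\kappa=0$, then $m=0$ and $\Psi(0,z)=hpq(1+\theta)z^2+O(z^3)$. By \eqref{gap}, the infinitely many large integer points of the line $k=\theta n$ satisfy $\abs{\omega_k^+-\omega_n^-}\asymp\abs{k}^{-1}$. In both cases we conclude by Proposition \ref{pCrit}.
\end{proof}

In the quadratic case the loss will be determined by the order of contact at infinity between the curve $\omega_k^+=\omega_n^-$ and the hyperbola \eqref{pell}. Assuming that $\kappa\ne0$, we set
\begin{equation*}
w:=\frac{hmz}{3}=\frac{\kappa}{\theta n^2},\quad\beta:=\frac{3\theta}{h},\quad X:=\frac pm,\quad W:=X(X-1).
\end{equation*}
Then $q/m=\theta(X-1)$, and therefore
\begin{equation}\label{sign}
\theta W=\frac{pq}{m^2}>0\qtq{and}\frac\tau m=\frac{q-p}{m}=-(1-\theta)X-\theta.
\end{equation}

\begin{lemma}\label{lJet}
If $\kappa\ne0$, then $\abs{\Psi}\asymp\abs{w-g(y)}$ near the origin, where $g(y)=y+g_2y^2+g_3y^3+\cdots$ is analytic, and
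\begin{align}
g_2&=1-X+\beta(1+\theta)W,\label{g2}\\
g_3&=\frac13+W\Bigl(1+\beta(1-\theta)+2\beta^2\bigl((1+\theta)X-1\bigr)^2\Bigr).\label{g3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{Psi} and \eqref{sign}, up to terms of order at least four in $(y,w)$, the function $\Psi/3$ equals
\begin{equation*}
y+y^2+\frac{y^3}3-(1+Xy)w+\beta W(1+\theta-y)w^2
+\frac{\beta^2}{\theta}W(1+\theta^3)\bigl((1-\theta)X+\theta\bigr)w^3.
\end{equation*}
The implicit function theorem yields $g$ with $g'(0)=1$, and the estimate of $\abs{\Psi}$. Substituting $w=g(y)$, the coefficient of $y^2$ gives \eqref{g2}, and that of $y^3$ gives
\begin{equation*}
g_3=\frac13-Xg_2+\beta W\bigl(2(1+\theta)g_2-1\bigr)
+\frac{\beta^2}{\theta}W(1+\theta^3)\bigl((1-\theta)X+\theta\bigr).
\end{equation*}
Since $Xg_2=W(\beta(1+\theta)X-1)$, this has the form $\frac13+W(A_2X^2+A_1X+A_0)$ with
\begin{align*}
A_2&=2\beta^2(1+\theta)^2,\\
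A_1&=-3\beta(1+\theta)-2\beta^2(1+\theta)^2+\beta^2\theta^{-1}(1+\theta^3)(1-\theta)=-4\beta^2(1+\theta),\\
A_0&=1+\beta+2\beta\theta+\beta^2(1+\theta^3)=1+\beta(1-\theta)+2\beta^2.
\end{align*}
In the last two lines we have used $3\theta=\beta(1-\theta^3)$. This proves \eqref{g3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tB} (ii)]
The form $Q(k,n):=(k-\theta n)(k-\theta'n)$ has rational coefficients, so its values on $\ZZ^2$ have a common denominator. If $\Gamma$ is infinite, then by \eqref{key}
\begin{equation*}
Q(k,n)=n(k-\theta n)\Bigl(\frac kn-\theta'\Bigr)\to(\theta-\theta')\kappa
\end{equation*}
along $\Gamma$. Hence all but finitely many elements of $\Gamma$ belong to the set $\mathcal P$ of non-zero integer solutions of \eqref{pell} with $\abs{k-\theta n}\le1$. If \eqref{pell} has no non-zero solution, then $\Gamma$ is finite and the system is $H^0$-controllable.

Assume now that there is a non-zero solution $(k_0,n_0)$. Then $\kappa\ne0$, because $\theta$ and $\theta'$ are irrational. By the theory of Pell's equation, $\QQ(\theta)$ contains a unit $\eta\in(0,1)$ of norm one such that $\eta(\ZZ+\theta\ZZ)\subset\ZZ+\theta\ZZ$. The formula $k_j-\theta n_j:=\eta^j(k_0-\theta n_0)$ shows that $\mathcal P$ is infinite.

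In our variables \eqref{pell} reads
\begin{equation*}
w=y+\zeta y^2,\qtq{where}\zeta:=\frac{\theta}{\theta-\theta'}.
\end{equation*}
Along $\mathcal P$ we have $y\to0$. Hence its large elements satisfy $\abs{y}\asymp\abs{w}\asymp n^{-2}$, and by \eqref{gap} and Lemma \ref{lJet} also
\begin{equation*}
\abs{\omega_k^+-\omega_n^-}\asymp\abs{n}^3\abs{g(y)-y-\zeta y^2}.
\end{equation*}
By Lemma \ref{lSie} the analytic function $g(y)-y-\zeta y^2$ is not identically zero. Let $\nu\ge2$ be its order of vanishing at $0$. Then $\abs{\omega_k^+-\omega_n^-}\asymp\abs{k}^{3-2\nu}$ for the large elements of $\mathcal P$. By Proposition \ref{pCrit} the system is $H^s$-controllable if and only if $s\ge2\nu-3$, so that
\begin{equation}\label{loss}
\ell=2\nu-3.
\end{equation}

If $ad<1$, then $0<\theta<1$ and $\beta>0$, and $W>0$ by \eqref{sign}. Thus $g_3>1/3$ by \eqref{g3}. We conclude that in this case
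\begin{equation}\label{onethree}
\ell=1\qtq{if}g_2\ne\zeta,\qquad\ell=3\qtq{if}g_2=\zeta.
\end{equation}

If $ad>1$, then $\theta$, $\beta$ and $W$ are negative. Hence $0<X<1$, and $g_2>0$ by \eqref{g2}. If moreover $a,c,d$ are rational, then so is
\begin{equation*}
\theta^3+\theta^{-3}=2\,\frac{\sigma^2+1}{\sigma^2-1}.
\end{equation*}
By conjugation, $(\theta')^3$ equals $\theta^3$ or $\theta^{-3}$. As $\theta'$ is real and different from $\theta$, we get $\theta'=1/\theta$. Therefore $\zeta=\theta^2/(\theta^2-1)<0<g_2$, whence $\nu=2$ and $\ell=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tC}]
Let $ad=1$, and set
\begin{equation*}
P(k):=\frac{(c+1)^2}{cr}k^3-\frac kc.
\end{equation*}
By \eqref{asym} we have $\abs{n}\asymp\abs{k}^3$ for the large elements of $\Gamma$, and whenever $\abs{n}\asymp\abs{k}^3$ we have
\begin{equation}\label{deg}
\omega_k^+-\omega_n^-=\frac r{c+1}\Bigl(n+P(k)+\frac{pR}{k}+O(\abs{k}^{-3})\Bigr).
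\end{equation}
Represent the points $x_j$ by real numbers, and apply Theorem \ref{tWeyl} (i) to $P(k)$ and to the polynomials $(k+P(k))(x_j-x_1)/2\pi$. Along the resulting sequence let $n$ be an integer nearest to $-P(k)$. Then $n+P(k)\to0$ and $k-n=k+P(k)+o(1)$, so that $\rho(k,n)\to0$. Thus \eqref{crit} fails for $s=0$.

If $c$ and $r$ are rational, then the numbers $n+P(k)$ have a common denominator, and infinitely many of them vanish. By \eqref{deg}, a large element of $\Gamma$ satisfies $\abs{\omega_k^+-\omega_n^-}\gg1$ if $n+P(k)\ne0$, while all large couples with $n+P(k)=0$ satisfy $\abs{\omega_k^+-\omega_n^-}\asymp\abs{k}^{-1}$. For $J=1$, \eqref{crit} is therefore equivalent to $s\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tA} and of Remarks \ref{rem} (i), (ii)]
The first assertion of the theorem follows from Theorems \ref{tB} and \ref{tC}. The second one follows from the two examples, which we now verify.

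If $c=1$ and $ad=4/5$, then
\begin{equation*}
\Delta=\frac4{\sqrt5},\quad\tau=0,\quad\theta=\frac{3-\sqrt5}2,\quad\kappa=-\frac{\sqrt5\,r}{6},
\end{equation*}
and \eqref{pell} becomes $k^2-3kn+n^2=5r/6$. Here $X=\theta/(\theta-1)<0$, so that $g_2>0>\zeta$. By \eqref{onethree} we have $\ell=1$ whenever the equation is solvable, for instance if $r=6/5$. Otherwise, for instance if $r=1$, we have $\ell=0$.

If $c=1/15$ and $ad=343/375$, then
\begin{equation*}
\Delta=\frac{56\sqrt2}{75},\quad\tau=-\frac{5\sqrt2}{8},\quad\theta=3-2\sqrt2,\quad\kappa=\frac{25\sqrt2\,r}{32},
\end{equation*}
and \eqref{pell} becomes $k^2-6kn+n^2=-25r/4$. Furthermore,
\begin{equation*}
X=\frac{2+3\sqrt2}4,\quad W=\frac78,\quad\beta(1+\theta)=\frac{3\sqrt2}7,
\qtq{whence}g_2=\frac12-\frac{3\sqrt2}8=\zeta.
\end{equation*}
By \eqref{onethree} we have $\ell=3$ whenever the equation is solvable, for instance if $r=16/25$.
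\end{proof}

\begin{remark}\label{rCKP}
Theorem 6.4 (i) of \cite{CKP} states that one control joins any two states of $H$ with the same mean value of $v$, provided that $T>T_0$ and each of the sequences $(\omega_k^+)$, $(\omega_k^-)$ is injective. For $c=1$, $ad=4/5$ and $r=6/5$ we have
\begin{equation*}
5\omega_k^\pm=k\bigl(5k^2-3\pm\sqrt{20k^4+9}\bigr).
\end{equation*}
The first sequence is strictly increasing, and the second one is odd and satisfies $0<-\omega_2^-<-\omega_1^-<\omega_3^-<\omega_4^-<\cdots$. So the hypothesis holds, and yet $\ell=1$: the differences $\omega_k^+-\omega_n^-$ tend to zero along the Fibonacci couples $(3,8)$, $(8,21)$, $(21,55),\ldots$

The point is that the inequality of \cite[Theorem 6.2]{CKP} bounds the coefficients of divided differences, and these need not dominate the energy. By Theorem \ref{tD}, the statement above is nevertheless valid outside a set of quadruples of dimension $11/3$.
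\end{remark}

\section{The exceptional coefficients}\label{s5}

In this section we prove Theorem \ref{tD}. The map $(a,c,d,r)\mapsto(\sigma,\tau,R,a)$ is a diffeomorphism of $(0,\infty)^4$ onto the set where $\abs{\tau}<\min\set{1,\sigma}$ and $R,a>0$. Indeed, its inverse is given by
\begin{equation*}
c=\frac{\sigma+\tau}{\sigma-\tau},\quad ad=\frac{1-\tau^2}{\sigma^2-\tau^2},\quad r=\frac{2R}{\sigma-\tau}.
\end{equation*}
We may therefore work in the new coordinates.

\begin{proof}[Proof of Theorem \ref{tD} (i)]
We know from Proposition \ref{pCrit} and its proof that $N$ is finite-dimensional and consists of finite combinations of the $\Phi_k^\pm$. Since $z_k^\pm\ne0$, it is spanned by $(0,1)$ if $\omega_0^+=\omega_0^-$ is the only coincidence of frequencies. Any other coincidence involves two different indices $k\ne n$. By \eqref{omega} it is a linear equation in $\sigma$ with leading coefficient $k^3-n^3\ne0$, so it defines a smooth graph.
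\end{proof}

The hyperplane $\sigma=1$ has no influence on the remaining assertions, and we discard it. For $s\ge0$ let $E_s$ be the set of parameters such that, for some constant $C$,
\begin{equation*}
\abs{\omega_k^+-\omega_n^-}\le Cn^{-s}\quad\text{for infinitely many $(k,n)$ with $n\ge1$.}
\end{equation*}
Since the frequencies are odd and $\theta\ne0$, Proposition \ref{pCrit} and \eqref{dir} show that
\begin{equation}\label{incl}
\set{\text{$H^s$-controllability fails}}\subset E_s\subset\set{\ell\ge s}.
\end{equation}

Fix a non-degenerate compact box $B=I\times B'$ of parameters, where $I$ is the range of $\sigma$. Choose $\vartheta<1$ such that $\abs{\theta}<\vartheta$ on $B$. By \eqref{dir} only the couples with $n\ge1$ and $\abs{k}\le\vartheta n$ matter. For these, \eqref{omega} gives
\begin{equation}\label{skn}
\omega_k^+-\omega_n^-=\frac{\Delta}{2c}(n^3-k^3)(\sigma_{k,n}-\sigma),
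\qquad
\sigma_{k,n}:=\frac{k\sqrt{D(k)}+n\sqrt{D(n)}+R(n-k)}{n^3-k^3}.
\end{equation}
The function $k\sqrt{D(k)}-k^3$ and its first derivatives in $(\tau,R)$ are $O(\abs{k})$ uniformly on $B'$. Hence the functions $\sigma_{k,n}$ are uniformly Lipschitz on $B'$, and
\begin{equation}\label{skn2}
\sigma_{k,n}=\frac{1+(k/n)^3}{1-(k/n)^3}+O(n^{-2}),\qtq{whereas}\sigma=\frac{1+\theta^3}{1-\theta^3}.
\end{equation}

\begin{lemma}\label{lDim}
Let $s\ge0$ and $t:=2/(3+s)$. Then $E_s\cap B$ has dimension at most $3+t$. Each of its sections over a point of $B'$ has dimension $t$ and infinite $\mathcal H^t$-measure.
\end{lemma}

\begin{proof}
By \eqref{skn}, a point of $B$ belongs to $E_s$ if and only if, for some integer $C$, it lies in infinitely many of the layers $\abs{\sigma-\sigma_{k,n}}\le Cn^{-3-s}$. For fixed $C$ and $n$ there are $O(n)$ layers, and each of them is covered by $O(n^{3(3+s)})$ cubes of side $n^{-3-s}$. The series $\sum_nn\cdot n^{-(3+s)t'}$ converges for $t'>t$. This gives the upper bounds for the set and for its sections.

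Now fix a point of $B'$. For every $\sigma\in I$, Dirichlet's theorem provides couples with $n\to\infty$ and $\abs{\theta-k/n}\le n^{-2}$. By \eqref{skn2} the large ones satisfy
\begin{equation}\label{ubi}
\abs{\sigma-\sigma_{k,n}}\le C_0n^{-2},
\end{equation}
where $C_0$ depends only on $B$. We conclude by applying Theorem \ref{tMTP} (i) with the centers $\sigma_{k,n}$ and the radii $C_0^{1/t}n^{-3-s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tD} (ii) and (iii)]
Let $s>0$ and $t=2/(3+s)$. By \eqref{incl},
\begin{equation*}
E_s\setminus\bigcup_{j\ge1}E_{s+1/j}\subset\set{\ell=s}\subset\bigcap_{0\le s'<s}E_{s'}.
\end{equation*}
Countably many boxes cover the parameter set, so the right side has dimension at most $3+t$ by Lemma \ref{lDim}. By the same lemma, in each box the sections of $E_{s+1/j}$ are $\mathcal H^t$-null, and hence those of the left side have infinite $\mathcal H^t$-measure. Theorem \ref{tMTP} (ii) shows that $\set{\ell=s}$ has dimension $3+t$.

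The set where $H^0$-controllability fails is contained in $E_0$, and it contains $\set{\ell=s}$ for all $s>0$. Its dimension is therefore $3+2/3$.

Finally, for each $n_0$ consider the open set of parameters such that $\abs{\omega_k^+-\omega_n^-}<e^{-n}$ for some $k$ and some $n\ge n_0$. It is dense by \eqref{skn} and \eqref{ubi}. The intersection of these sets is a dense $G_\delta$ set, contained in every $E_s$. On it $\ell=\infty$ by \eqref{incl}.
\end{proof}

\section{Use of several controls}\label{s6}

\begin{proof}[Proof of Theorem \ref{tE} (i)]
By Proposition \ref{pCrit} there are distinct couples $(k_i,n_i)$ with $\omega_{k_i}^+-\omega_{n_i}^-\to0$. By \eqref{dir} we may assume that the integers $k_i-n_i$ are distinct. By Theorem \ref{tWeyl} (ii), for almost every $(x_1,\ldots,x_J)$ a subsequence of $(k_i-n_i)(x_1,\ldots,x_J)$ tends to $0$ in $\TT^J$. Along it $\rho(k_i,n_i)\to0$, so that \eqref{crit} fails for $s=0$.
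\end{proof}

For the positive result we show that $\Gamma$ is sparse.

\begin{lemma}\label{lLac}
If $ad\ne1$ and $\kappa\ne0$, then there is an integer $C$ such that the set $\mathcal M:=\set{\abs{k-n}:(k,n)\in\Gamma}$ has at most $C$ elements in each interval $[2^i,2^{i+1})$.
\end{lemma}

\begin{proof}
We have $\Gamma=-\Gamma$, and $\abs{k-n}\asymp\abs{n}$ for the large elements of $\Gamma$. It therefore suffices to bound, uniformly in $K\ge1$, the number of $(k,n)\in\Gamma$ with $K\le n<2K$. By \eqref{key} they satisfy
\begin{equation*}
\frac kn=\theta+\frac{\kappa}{n^2}+O(K^{-3}).
\end{equation*}
Distinct fractions with denominators less than $2K$ differ by more than $(2K)^{-2}$, so $k/n$ takes $O(1)$ values. If two couples with denominators $n$ and $n'$ give the same value, then $\kappa(n^{-2}-(n')^{-2})=O(K^{-3})$. Since $\kappa\ne0$, this implies $n-n'=O(1)$.
\end{proof}

The rest is a nested interval construction of the kind used by Pollington \cite{Pol} and de Mathan \cite{dM} for lacunary sequences.

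\begin{proof}[Proof of Theorem \ref{tE} (ii)]
Write $x_2=x_1+2\pi\xi$, and let $b=2^L$ with a large integer $L$. Start from any closed interval of values of $\xi$ of length $b^{-i_0}$, where $i_0\ge1$.

Given an interval of length $b^{-i}$, divide it into $b$ equal closed parts. For each of the at most $CL$ numbers $\mu\in\mathcal M\cap[b^{i-1},b^i)$, discard the parts whose distance from $\mu^{-1}\ZZ$ is less than $b^{-i-1}$. Since $\mu^{-1}>b^{-i}$, at most two points of $\mu^{-1}\ZZ$ are involved, and each of them removes at most three parts. Keep exactly $b-6CL$ of the remaining parts, and repeat the procedure in each of them.

The limit set has Hausdorff dimension $\log(b-6CL)/\log b$, which tends to $1$ as $L\to\infty$. Each of its points satisfies
\begin{equation*}
\dist(\mu\xi,\ZZ)\ge b^{-2}\quad\text{for all }\mu\in\mathcal M\text{ with }\mu\ge b^{i_0-1}.
\end{equation*}
Hence $\rho(k,n)\ge b^{-2}$ for all but finitely many $(k,n)\in\Gamma$. Since $\rho>1$ outside $\Gamma$, condition \eqref{crit} holds with $s=0$.
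\end{proof}

\begin{remark}
In the example $c=1$, $ad=4/5$, $r=6/5$ one may take $x_2=x_1+2\pi/3$. Indeed, all large elements of $\Gamma$ satisfy $k^2-3kn+n^2=1$, and this is impossible if $k\equiv n\pmod3$.
\end{remark}

\end{document}
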